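# Collaborative Causal Discovery with Large Clusters: Phase Transitions at α = 2β and α = 3β

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collaborative causal discovery model of Addanki and Kasiviswanathan, each of $M$ entities has an unknown maximal ancestral graph with $n$ nodes and degree at most $\Delta$. Graphs in one cluster differ at no more than $\beta n$ nodes, and graphs in different clusters differ at $\alpha n$ nodes or more. Their algorithm finds the clusters by pairwise comparisons, using $O(\Delta\log M)$ atomic interventions per entity. We ask whether the rest of the population can make these comparisons cheaper. When every cluster holds a constant fraction of the entities, the answer depends sharply on $\alpha/\beta$. Up to the trivial cap $n$, the optimal number of interventions per entity is $\Theta(\Delta\log M)$ if $\alpha<2\beta$, $\Theta(\Delta/\log M+\log M)$ if $2\beta<\alpha<3\beta$, and $\Theta(\log M)$ if $\alpha>3\beta$. If every cluster has a majority graph, the middle regime merges with the last.

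## 1 Introduction

In this paper, we study what it costs to find out which entities have similar causal graphs. Addanki and Kasiviswanathan [2021], henceforth AK, consider entities such as patients or factories, each with its own causal graph and its own latent variables. The graphs form unknown clusters. Once the clusters are found, their members can divide the work of learning the graphs.

Most interventions in AK's algorithm are spent before this division of work begins. To compare two entities, it samples a node $v$ and orients all edges at $v$ in both. Telling $u\to v$ from $u\leftrightarrow v$ takes an intervention on $u$, so each sampled node costs up to $\Delta+1$ interventions. For two isolated entities, a cost of order $\Delta$ is unavoidable (Remark 5.5). This leads to our question.

> *Can the other entities help to decide whether two given entities belong together? If so, how much separation between the clusters does this take?*

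### 1.1 Our Contributions

We answer the question for clusters that each contain a constant fraction of the entities. The table gives the optimal number of atomic interventions per entity, up to constant factors and capped at $n$ (Theorem 2.2).

| | $\alpha<2\beta$ | $2\beta<\alpha<3\beta$ | $\alpha>3\beta$ |
|---|---|---|---|
| General case | $\Delta\log M$ | $\Delta/\log M+\log M$ | $\log M$ |
| Each cluster has a majority graph | $\Delta\log M$ | $\log M$ | $\log M$ |

Below ratio 2, AK's algorithm is optimal. Above ratio 3, the degree plays no role, even if no two entities have the same graph. In between, the factor $\log M$ moves to the denominator. Adding entities then reduces the work of each one until it reaches order $\sqrt\Delta$, and no population size does better.

The thresholds have a short explanation. With help from the population, an entity can *guess* its edges at a node using $O(1)$ interventions, and it guesses wrongly at no more than about $\beta n$ nodes. Comparing two guesses can hide $2\beta n$ differences, so this works if $\alpha-2\beta>\beta$. Comparing a guess with a true graph hides only $\beta n$, so this works if $\alpha-\beta>\beta$. Individual true graphs are expensive, but the *average* of such comparisons over a large group costs each member about $\Delta/\log M$. Our lower bounds show that none of these losses can be avoided.

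We treat $\alpha$, $\beta$ and the smallest cluster fraction as constants. We do not determine the cost at exactly $\alpha=2\beta$ or $\alpha=3\beta$.

### 1.2 Related Work

The best earlier bounds we know for $\beta>0$ are AK's: $O(\Delta\log M/(\alpha-\beta)^2)$ and $\Omega(1/\alpha)$. Their upper bound for clustering needs no assumption on cluster sizes, and they remove $\Delta$ only when $\beta=0$. Other work uses interventions to learn pooled mixtures of DAGs [Varıcı et al., 2024] or to compare the distributions of two causal models [Acharya et al., 2018].

Several of our tools come from other areas.

- Sharing probes to learn a popular vector is the problem of Awerbuch et al. [2008], which Alon et al. [2009] extend to Hamming neighborhoods. There one probe evaluates one term of the distance, whereas here a term can depend on $\Delta+1$ probes.
- Our guessing routine uses the prefix extension idea of Dvir et al. [2012].
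- The $1/\log M$ saving is the phenomenon behind lossy population recovery [Moitra and Saks, 2013; Polyanskiy et al., 2017]. Our weights are a variant of the smoothed estimators of Orlitsky et al. [2016].
- The lower bounds use Poisson moment matching [Wu and Yang, 2019], interpolation at squares as in the dual polynomial for OR [Špalek, 2008], and a product argument for decision trees [Nisan et al., 1999].

We prove the versions that we need.

## 2 Model and Problem Statement

**Notation.** Entity $i\in[M]$ has a causal DAG on a common set $V$ of $n$ observed nodes, together with its own latent nodes. Its maximal ancestral graph (MAG) $\mathcal M_i$ joins two observed nodes if no set of other observed nodes d-separates them [Richardson and Spirtes, 2002]. The edge is $u\to v$ if $u$ is an ancestor of $v$, and $u\leftrightarrow v$ if neither is an ancestor of the other.

Let $\Gamma_i(v)$ and $\mathrm{ch}_i(v)$ be the neighbors and the children of $v$. The oriented edges at $v$ are described by
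$$N_i(v)=\big(\Gamma_i(v),\ \mathrm{ch}_i(v),\ x_i^v\big),$$
where the string $x_i^v\in\{0,1\}^{\Gamma_i(v)}$ has $x_i^v(u)=1$ iff $u\to v$. The *node-distance* is
$$d(\mathcal M_i,\mathcal M_j)=|\{v:N_i(v)\ne N_j(v)\}|.$$

**Definition 2.1.** A partition of $[M]$ is an *$(\alpha,\beta)$-clustering* if node-distances are at most $\beta n$ within parts and at least $\alpha n$ across parts. A MAG is *dominant* in a cluster if more than half of the cluster has it.

**Access.** As in AK, distributions are faithful and conditional independence tests are exact. Thus the d-separations among the observed nodes of each entity are known for free. An atomic intervention on $u$ reveals the d-separations that hold once the edges into $u$ are deleted. In particular, $\Gamma_i(u)$ is free, and an intervention on $u$ reveals $\mathrm{ch}_i(u)$ [AK, Claim B.2]. It therefore also reveals the bits $x_i^v(u)$.

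Algorithms may be randomized and adaptive. The *load* of an algorithm is the worst-case number of interventions it makes on one entity.

> **Assumption:** The MAGs have degree at most $\Delta$ and an $(\alpha,\beta)$-clustering in which every cluster has at least $\mu M$ entities.
>
> **Goal:** Output the clusters exactly, with probability at least $2/3$ and the least possible load.

Throughout, $0<\beta<\alpha<1$ and $0<\mu\le1/4$ are fixed and known, and implied constants may depend on them. We assume that $\Delta$ is sufficiently large, $n\ge\Delta$ and $M\ge\Delta\log\Delta$. Logarithms are natural, and $o(1)$ refers to $\Delta\to\infty$.

**Theorem 2.2.** *The optimal load is $\Theta(\min\{n,R\})$, where*
$$R=\begin{cases}\Delta\log M&\text{if }\alpha<2\beta,\\ \Delta/\log M+\log M&\text{if }2\beta<\alpha<3\beta,\\ \log M&\text{if }\alpha>3\beta.\end{cases}$$
*If every cluster is promised to have a dominant MAG, then instead $R=\Delta\log M$ for $\alpha<2\beta$ and $R=\log M$ for $\alpha>2\beta$. The lower bounds hold even if there are known to be exactly two clusters.*

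The upper bounds $n$ and $O(\Delta\log M)$, valid for all $\alpha>\beta$, are Lemmas 3.2 and 3.4 of AK. The other upper bounds are Theorems 3.3, 4.1 and 4.5. The lower bounds are Theorems 5.3 and 5.4.

## 3 Causal Discovery when α > 3β

In this section, we remove the dependence on $\Delta$ for well-separated clusters. The proofs are in Appendix A.

**Helper Routine.** Fix a constant $\tau\in(0,1)$. Call a value of $N_i(v)$ *popular* if at least $\tau M$ entities have it. The routine below builds a short list containing all popular values, a few coordinates at a time.

Any list of $\ell\geq 1$ distinct strings has a *separating set* of fewer than $\ell$ coordinates, on which the strings remain distinct. To find one, repeatedly add a coordinate that splits two strings not yet separated. We give the empty list the empty separating set.

**Algorithm 1: Guess$(v,\tau)$**

1. Every entity intervenes on $v$ and independently picks a uniform *stage* in $[b]$, where $b=\lfloor\tau\Delta/16\rfloor$.
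2. Group the entities by $(\Gamma_i(v),\mathrm{ch}_i(v))$. Members of groups smaller than $\tau M$ get the guess $g_i=\bot$. Run steps 3–5 within each remaining group $(\Gamma,\mathrm{ch})$.
3. Split $\Gamma$ into parts $\Gamma^1,\dots,\Gamma^b$ of size at most $\lceil\Delta/b\rceil$. Let the list $\mathcal L_0$ contain only the empty string.
4. For $t=1,\dots,b$:
   - Fix a separating set $S$ for $\mathcal L_{t-1}$. Each member $i$ in stage $t$ intervenes on every node of $S\cup\Gamma^t$.
   - If $x_i^v$ agrees on $S$ with some $y\in\mathcal L_{t-1}$, then $i$ votes for $y$ extended by $x_i^v|_{\Gamma^t}$.
   - Let $\mathcal L_t$ consist of the strings with at least $\tau M/(2b)$ votes. If there are more than $4/\tau$ of them, let $\mathcal L_t$ be empty.
5. Every member $i$ intervenes on each node of a common separating set for $\mathcal L_b$. If $x_i^v$ agrees there with some $y\in\mathcal L_b$, set $g_i=(\Gamma,\mathrm{ch},y)$. Otherwise set $g_i=\bot$.

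**Lemma 3.1.** *Guess has load $O(1/\tau)$ and produces at most $1+4/\tau^2$ distinct guesses. If $N_i(v)=N_j(v)$, then $g_i=g_j$. With probability at least $1-1/\Delta$ the routine succeeds, meaning that $g_i=N_i(v)$ whenever $N_i(v)$ is popular.*

A *trial* picks $v\in V$ uniformly and runs Guess$(v,\tau)$. The *record* of an entity is its sequence of guesses over several independent trials.

**Lemma 3.2.** *Let $\epsilon\in(0,1/2)$ be a constant and let $\tau\le\epsilon\mu$. In one trial, $\Pr[g_i\ne N_i(v)]\le\beta+2\epsilon$ for every $i$. If $\mathcal M_i$ is dominant, this probability is at most $\epsilon$.*

**Recovering the Clusters.** Set $\epsilon=(\alpha-3\beta)/7$ and $\tau=\epsilon\mu$, and run $T=\lceil2\epsilon^{-2}\log M\rceil$ trials. Call two records *close* if they differ in at most $(\beta+\epsilon)T$ positions. Join entities with close records, and return the connected components.

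**Theorem 3.3.** *If $\alpha>3\beta$, this algorithm recovers the clusters with probability $1-o(1)$ and load $O\big(\log M/(\mu(\alpha-3\beta)^3)\big)$.*

## 4 Causal Discovery when α > 2β

Below ratio 3, we can afford guessing errors on only one side of a comparison. The proofs for this section are in Appendix B.

### 4.1 Recovering the Clusters with Dominant MAGs

Entities with a dominant MAG almost always guess correctly, so they can serve as references. Set $\epsilon=(\alpha-2\beta)/6$, and define $\tau$, $T$ and closeness as above. After $T$ trials, take the most frequent record among the remaining entities. Remove all entities whose records are close to it, as one cluster, and repeat.

**Theorem 4.1.** *If $\alpha>2\beta$ and every cluster has a dominant MAG, this algorithm recovers the clusters with probability $1-o(1)$ and load $O\big(\log M/(\mu(\alpha-2\beta)^3)\big)$.*

### 4.2 Recovering the Clusters without Dominant MAGs

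Here we set $\epsilon=(\alpha-2\beta)/14$ and use a group of entities as the reference. A nonempty set $G\subseteq[M]$ is a *panel* for a cluster $C$ if $|G\setminus C|\le\epsilon|G|$. In a trial at node $v$, define the score
$$Z(i,G)=\frac{|\{j\in G:N_j(v)\ne g_i\}|}{|G|}.$$
It compares the guess of $i$ with the true edges of the members of $G$.

**Lemma 4.2.** *Let $G$ be a fixed panel for $C$, and let $\tau\le\epsilon\min\{\mu,|G|/M\}$. Then $\mathbf E\,Z(i,G)\le\alpha/2-4\epsilon$ for $i\in C$, and $\mathbf E\,Z(i,G)\ge\alpha/2+4\epsilon$ for $i\notin C$.*

**Overview of Algorithm Panel-Cluster.** We must find panels without knowing the clusters, and estimate scores without learning any individual $N_j(v)$.

For the first task, note that a score depends on $i$ only through its guess. Hence a short record determines the cluster of most entities, although by a rule that we cannot yet evaluate. The entities sharing one short record therefore tend to form a panel.

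**Lemma 4.3.** *There are constants $r$ and $\nu>0$, and an algorithm with load $O(1)$ that outputs sets $G_1,\dots,G_r$, such that the following holds with probability at least $0.9$. Each set is a panel of size at least $\nu M$, and every cluster has a panel among them.*

For the second task, each entity reads only a random $O(1/\log M)$ fraction of one string $x_j^v$. Signed weights correct for the disagreements it misses. For a parameter $L>0$, let
$$w(k)=\frac{2\,k!\,(-4L)^k}{(2k+2)!},\qquad k=0,1,2,\dots$$

**Lemma 4.4.** *We have $w(0)=1$ and $|w(k)|\le e^{4L}$. If $Y\sim\mathrm{Poi}(z)$ with $z>0$, then $0\le\mathbf E\,w(Y)\le1/(Lz)$.*

**Algorithm 2: Panel-Cluster**

1. Set $L=(\log M)/16$ and $\lambda=1/(\epsilon L)$. Obtain $G_1,\dots,G_r$ from Lemma 4.3.
2. Run $T=\lceil2\epsilon^{-2}\log M\rceil$ fresh trials with $\tau=\epsilon\min\{\mu,\nu\}$.
3. Independently for each entity $j$:
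   - Pick one of these trials uniformly, and let $v$ be its node.
   - Draw independent $Y_u\sim\mathrm{Poi}(\lambda)$ for $u\in\Gamma_j(v)$. Abort if their sum exceeds $2\lambda\Delta+2\log M$. Otherwise $j$ intervenes on each $u$ with $Y_u>0$.
   - For each $i$ whose guess in this trial has the form $(\Gamma_j(v),\mathrm{ch}_j(v),y)$, set
   $$W_{ij}=w\Big(\sum_{u:\ x_j^v(u)\ne y(u)}Y_u\Big).$$
   For all other $i$, set $W_{ij}=0$.
4. For each $G\in\{G_1,\dots,G_r\}$, form the set $\{i:1-\frac1{|G|}\sum_{j\in G}W_{ij}\le\alpha/2\}$. Return the distinct sets.

**Theorem 4.5.** *If $\alpha>2\beta$, Panel-Cluster recovers the clusters with probability at least $0.9-o(1)$ and load $O(\Delta/\log M+\log M)$.*

### 4.3 From Clusters to Causal Graphs

Once the clusters are known, approximating the graphs is cheap.

**Proposition 4.6.** *Let $\epsilon\in(0,1/2)$ and $\mu M\ge3\epsilon^{-2}n\log n$. Given the clusters, one more intervention per entity yields a MAG for each cluster such that, with probability $1-o(1)$:*

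1. *it is within distance $2(\beta+\epsilon)n$ of every member's MAG;*
2. *it equals the dominant MAG whenever more than a $1/2+\epsilon$ fraction of the cluster shares one MAG.*

AK recover the dominant MAGs with load $O(\Delta\log M)$ (their Theorem 3.5). For clusters of linear size and $\alpha>2\beta$, Theorem 4.1 and Proposition 4.6 reduce this to $O(\log M)$.

## 5 Lower Bounds on the Number of Interventions

Our hard instances hide binary matrices, of which an intervention reveals one row. The proofs are in Appendix C.

For $X\in\{0,1\}^{a\times h}$, the *block* with matrix $X$ has $a$ *sources* and $h$ *sinks*. Every two sinks are joined by a bidirected edge. Source $u$ and sink $v$ are joined by $u\leftrightarrow v$ if $X_{uv}=1$, and by $u\to v$ otherwise. There are no other edges, so the degree is less than $a+h$. When two blocks occupy the same sources and sinks, a sink counts toward their distance iff its two columns differ.

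We use disjoint unions of blocks and isolated nodes. The underlying DAG replaces each bidirected edge by its own latent parent. The *layout* specifies everything about such a graph except the matrix entries.

**Lemma 5.1.** *Such a graph is the MAG of its DAG. The observational d-separations, and those under an intervention on a non-source, depend only on the layout. Those under an intervention on a source depend only on the layout and that source's row.*

**Outline of the Lower Bounds.** The first two bounds come from entities that are unlucky and see only zero rows.

**Lemma 5.2.** *Let $\mathcal F_0,\mathcal F_1$ be families of graphs on one layout, with distances at most $\beta n$ within each family and at least $\alpha n$ between them. Let $P_0,P_1$ be distributions on graphs with this layout. Suppose that for $c\in\{0,1\}$:*

1. *$P_c(\mathcal F_c)\ge1-\zeta$, where $\zeta\le1/4$;*
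2. *under $P_c$, any fixed set of at most $q$ rows is entirely zero with probability at least $\xi=\max\{\sqrt\zeta,M^{-1/2}\}$.*

*Then load $q$ is insufficient, even for two clusters of size at least $M/4$ with dominant MAGs.*

**Theorem 5.3.** *The optimal load is $\Omega(\min\{n,\log M\})$. If $\alpha<2\beta$, it is $\Omega(\min\{n,\Delta\log M\})$. Both bounds hold for two clusters with dominant MAGs.*

By Theorem 4.1, the middle regime needs a different kind of instance. We give every entity private random matrices, and we construct two populations with different clusterings. Their matrix columns have matching low-order moments, which keeps them indistinguishable even after all $M$ entities pool their results.

**Theorem 5.4.** *If $\alpha<3\beta$, the optimal load is $\Omega(\Delta/\log M)$, even for two clusters.*

**Remark 5.5.** Some assumption on cluster sizes is needed. If singleton clusters are allowed, the load is $\Omega(\Delta)$ for every $\alpha>\beta$ and every $M\ge2$.

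## 6 Conclusion

For large clusters, collaboration reduces the cost of clustering itself, with thresholds at separation ratios 2 and 3. Both thresholds are caused by latent variables. Without latents, one intervention reveals $N_i(v)$, and sampling nodes gives load $O(\log M)$ at every ratio. The two critical ratios and the optimal dependence on $\mu$ remain open. Our hard instances for the factor $\Delta$ contain large cliques, and it would be interesting to locate the thresholds for graphs without them.

---

# Appendix

## A Missing Details from Section 3

**Proof of Lemma 3.1.** Each entity intervenes on $v$, on one part $\Gamma^t$, and on two separating sets of size at most $4/\tau$. This gives the load. At most $1/\tau$ groups survive step 2, which bounds the number of guesses. Once the lists are built, $g_i$ is a function of $N_i(v)$.

By Chernoff bounds, a given stage has more than $2M/b$ entities with probability at most $e^{-M/(3b)}$. A given popular value has fewer than $\tau M/(2b)$ holders in a given stage with probability at most $e^{-\tau M/(8b)}$. Since $M\ge\Delta\log\Delta$, both bounds are at most $\Delta^{-2}$. There are at most $b(1+1/\tau)\le\Delta$ such events, so with probability at least $1-1/\Delta$ none occurs.

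In that case, at most $4/\tau$ strings reach the vote threshold in any stage. Suppose the prefix of a popular string lies in $\mathcal L_{t-1}$. All its holders in stage $t$ match this prefix and no other, so they vote for the next prefix, which enters $\mathcal L_t$. By induction the whole string lies in $\mathcal L_b$, and step 5 assigns it to all its holders. ∎

**Proof of Lemma 3.2.** Let $j$ be uniform in the cluster of $i$. Then
$$\Pr[N_i(v)\text{ is unpopular}]\le\Pr[N_j(v)\ne N_i(v)]+\Pr[N_j(v)=N_i(v)\text{ and it is unpopular}]\le\beta+\frac{\tau M}{\mu M}\le\beta+\epsilon.$$
If $\mathcal M_i$ is dominant, then $N_i(v)$ has more than $\mu M/2\ge\tau M$ holders, so it is always popular. In both cases, add the probability $1/\Delta\le\epsilon$ that Guess fails. ∎

**Proof of Theorem 3.3.** For $i,j$ in the same cluster, Lemma 3.1 gives $\Pr[g_i\ne g_j]\le\beta$. For different clusters, Lemma 3.2 gives
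$$\Pr[g_i\ne g_j]\ge\alpha-2(\beta+2\epsilon)=\beta+3\epsilon.$$
By Hoeffding's inequality, the fraction of trials with $g_i\neq g_j$ is within $\epsilon$ of its mean, except with probability $2M^{-4}$. A union bound over pairs proves correctness. The load is $O(T/\tau)$. ∎

## B Missing Details from Section 4

**Proof of Theorem 4.1.** All holders of the dominant MAG of a cluster $C$ have the same record, which we call the dominant record of $C$. Let $j$ be one of them. For $i\in C$ we have $\Pr[g_i\ne g_j]\le\beta$. For $i\notin C$, Lemma 3.2 gives
$$\Pr[g_i\ne g_j]\ge\alpha-(\beta+2\epsilon)-\epsilon=\beta+3\epsilon.$$
As before, with probability $1-o(1)$, each cluster consists exactly of the entities whose records are close to its dominant record.

On this event, entities with equal records lie in the same cluster. Within a cluster, the dominant record is held by a strict majority. Hence a most frequent record in any union of clusters is a dominant record, and each round removes exactly one cluster. The load is again $O(T/\tau)$. ∎

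**Proof of Lemma 4.2.** Let $j$ be uniform in $G$, so that $\mathbf E\,Z(i,G)=\Pr[N_j(v)\ne g_i]$.

Suppose $i\in C$. If $N_j(v)\ne g_i$, then one of the following occurs:

- $N_j(v)\ne N_i(v)$, which has probability at most $\beta+\epsilon$;
- $N_j(v)=N_i(v)$ and this value is unpopular, which has probability at most $\tau M/|G|\le\epsilon$;
- Guess fails, which has probability at most $\epsilon$.

The sum is $\beta+3\epsilon=\alpha/2-4\epsilon$. For $i\notin C$, Lemma 3.2 gives
$$\Pr[N_j(v)\ne g_i]\ge\Pr[N_j(v)\ne N_i(v)]-\Pr[g_i\ne N_i(v)]\ge(\alpha-\epsilon)-(\beta+2\epsilon)=\alpha/2+4\epsilon.\qquad∎$$

**Proof of Lemma 4.3.** Let $r=\lceil\mu^{-1}\log(40/\mu)\rceil$, and choose a constant $T_0$ with $\mu^{-1}e^{-32\epsilon^2T_0}\le\epsilon/(40r)$. Run $T_0$ trials with $\tau=\epsilon\mu$, and partition the entities into *cells* by their records. There are at most $K=(1+4/\tau^2)^{T_0}$ cells. Draw $r$ independent uniform entities, called *seeds*, and output their cells. Put $\nu=1/(40rK)$.

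For the analysis, call $i$ *typical* if its own cluster is the unique cluster $C$ for which the average of $Z(i,C)$ over these trials is at most $\alpha/2$. Each cluster is a panel for itself, and there are at most $1/\mu$ clusters. By Lemma 4.2 and Hoeffding's inequality, each entity is atypical with probability at most $\epsilon/(40r)$. The averages depend on $i$ only through its record, so the typical members of a cell all lie in one cluster.

For a given seed, each of the following has probability at most $1/(40r)$:

- The seed is atypical.
- More than an $\epsilon$ fraction of its cell is atypical. Indeed, the expected fraction equals the probability that the seed is atypical, so Markov's inequality applies.
- Its cell has fewer than $\nu M$ members. Indeed, such cells contain at most $K\nu M$ entities in total.

If none of these occurs, the cell is a panel of the required size for the seed's cluster. Finally, some cluster contains no seed with probability at most $\mu^{-1}e^{-\mu r}\le1/40$. The total failure probability is at most $4/40$. ∎

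**Proof of Lemma 4.4.** Clearly $w(0)=1$. Since $(2k+2)!\ge2(k!)^2$, we have $|w(k)|\le(4L)^k/k!\le e^{4L}$. The cosine series gives
$$\mathbf E\,w(Y)=e^{-z}\sum_{k\ge0}\frac{2(-4Lz)^k}{(2k+2)!}=e^{-z}\,\frac{1-\cos(2\sqrt{Lz})}{2Lz}\in\Big[0,\frac1{Lz}\Big].\qquad∎$$

**Proof of Theorem 4.5.** Steps 1 and 2 have load $O(\log M)$. Step 3 has load at most $2\lambda\Delta+2\log M=O(\Delta/\log M+\log M)$. By Markov's inequality applied to $\exp(\sum_uY_u)$, a given entity causes an abort with probability at most
$$e^{(e-1)\lambda\Delta-2\lambda\Delta}M^{-2}\le M^{-2}.$$
We may therefore analyze the algorithm without aborts, at a cost of $1/M$ in probability. Each $W_{ij}$ is computable, because $j$ intervened on $v$ during the trial and only coordinates with $Y_u>0$ affect the sum.

Condition on panels as in Lemma 4.3. Let $\bar Z(i,G)$ be the average score over the $T$ fresh trials. By Hoeffding's inequality, all $rM$ averages are within $\epsilon$ of their means, except with probability $2rM^{-3}$.

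Now condition on these trials as well. Suppose $j$ picks a trial with node $v$, in which $i$ guessed $g_i$. If $g_i=N_j(v)$, then $W_{ij}=1$. Otherwise, either $W_{ij}=0$, or $W_{ij}=w(Y)$ for a Poisson variable $Y$ of mean at least $\lambda$. In both of these cases its expectation lies in $[0,\epsilon]$, by Lemma 4.4. Averaging over the choice of trial and over $j$, we find that
$$1-\frac1{|G|}\sum_{j\in G}W_{ij}$$
has expectation within $\epsilon$ of $\bar Z(i,G)$.

The terms $W_{ij}$ are independent over $j$, and $|W_{ij}|\le e^{4L}=M^{1/4}$. So this statistic deviates from its expectation by more than $\epsilon$ with probability at most $2\exp(-\epsilon^2\nu\sqrt M/2)$.

Thus, with probability $1-o(1)$, every statistic in step 4 is within $3\epsilon$ of $\mathbf E\,Z(i,G)$. Lemma 4.2 provides a margin of $4\epsilon$, so the set formed from a panel for $C$ is exactly $C$. ∎

**Proof of Proposition 4.6.** For a MAG $\mathcal M$ and an ordered pair $e=(u,v)$, let $H_{\mathcal M}(e)\in\{0,1\}$ indicate that $u$ and $v$ are joined by an edge with an arrowhead at $u$. An intervention on $u$ reveals these bits for all $v$. Moreover,
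$$d(\mathcal M,\mathcal M')=\sum_v\max_{e\ni v}|H_{\mathcal M}(e)-H_{\mathcal M'}(e)|.$$

In each cluster $C$, choose at random $n$ disjoint teams of size $\lfloor|C|/n\rfloor\ge2\epsilon^{-2}\log n$. Team $u$ intervenes on $u$. Let $\hat p(u,v)$ be the average of $H(u,v)$ over that team, and let $p(u,v)$ be its average over $C$. By Hoeffding's inequality for sampling without replacement, $|\hat p-p|\le\epsilon$ for all pairs and clusters, except with probability $2/(\mu n^2)$. Output a MAG minimizing
$$\Phi(\mathcal M)=\sum_v\max_{e\ni v}|H_{\mathcal M}(e)-\hat p(e)|.$$
We make no claim about the running time of this minimization in general.

For $i\in C$ and $e\ni v$, we have $|H_{\mathcal M_i}(e)-p(e)|\le\Pr_{j\in C}[N_j(v)\ne N_i(v)]$. Summing over $v$ gives $\Phi(\mathcal M_i)\le(\beta+\epsilon)n$. Since $d(\mathcal M,\mathcal M')\le\Phi(\mathcal M)+\Phi(\mathcal M')$, the first claim follows.

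Under the hypothesis of the second claim, every bit of the dominant MAG is at distance less than $1/2$ from $\hat p$. That MAG is then the unique minimizer, and rounding $\hat p$ finds it. ∎

## C Missing Details from Section 5

### C.1 Blocks and Unlucky Entities

**Proof of Lemma 5.1.** Nodes joined by an edge cannot be separated by observed nodes. Any other two observed nodes have no common ancestor, so the empty set separates them. The only ancestral relations between distinct observed nodes are the directed edges. This identifies the MAG.

An intervention deletes the edges with an arrowhead at its target. With or without an intervention, paths between observed nodes in the DAG correspond to paths in the resulting mixed graph. In that graph, the non-isolated sinks of each block form a bidirected clique.

We claim that two nodes are d-connected given $S$ iff they are joined by a path whose interior nodes are all sinks in $S$. An interior sink is always a collider and has no proper descendants. So such a path is d-connecting, and every interior sink of a d-connecting path lies in $S$. An interior source lies between two sinks, and it can be bypassed using the edge between them. This proves the claim.

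The criterion depends only on which edges remain. These are determined by the layout, the target and, if the target is a source, its row. ∎

We may thus assume that the algorithm knows all layouts and that each intervention reads one row.

**Proof of Lemma 5.2.** Give each of $M'=\lfloor M/4\rfloor$ entities an independent uniform label $c$ and an independent graph drawn from $P_c(\cdot\mid\mathcal F_c)$. Divide the other entities as evenly as possible between one fixed graph of $\mathcal F_0$ and one of $\mathcal F_1$. There are two clusters of size at least $M/4$, and the fixed graphs are dominant. Recovering the clusters determines all labels. By averaging, it suffices to consider deterministic algorithms.

Consider first a strategy that reads at most $q$ rows of a single entity. As long as it sees zero rows, it reads a fixed sequence of rows and then outputs a fixed label. Under either label, it follows this branch with probability at least $\xi-\zeta\ge\xi/2$. Its success probability is therefore at most $1-\xi/4$.

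Now consider the whole algorithm. Given the transcript so far, the entities remain independent, each conditioned on its own answers. Let $\phi_i$ be the best conditional probability of finding the label of $i$ using its remaining budget. A query to $i$ changes only $\phi_i$ and, by optimality, does not increase it in expectation. Hence $\prod_i\phi_i$ is a supermartingale. At termination it bounds the conditional probability that all labels are correct. The algorithm thus succeeds with probability at most $(1-\xi/4)^{M'}=o(1)$. ∎

**Parameters.** Below, $\eta>0$ is a sufficiently small constant and $\kappa=\log(1/\eta)$. Given a constant $\rho\in(0,1)$, chosen before $\eta$, put
$$s=\lfloor\eta^2\Delta\rfloor,\qquad a=\lfloor\eta s\rfloor,\qquad h=s-a,\qquad B=\lfloor\rho n/s\rfloor.$$
A *region* consists of $B$ blocks, each with $a$ sources and $h$ sinks. It has at most $\rho n$ nodes, at most $\eta n$ sources and at least $(\rho-2\eta)n$ sinks. Also $a,h=\Theta(\Delta)$, $aB=\Theta(n)$ and $\eta B\ge\rho/\eta-\eta\ge6$. Unused nodes are isolated.

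**Proof of Theorem 5.3.** For the first bound, use $m=\lfloor n/2\rfloor$ blocks with $1\times1$ matrices. Under $P_c$, each entry independently equals $c$ with probability $1-\eta$. Let $\mathcal F_c$ contain the graphs with at most $2\eta m$ entries different from $c$.

Distances are at most $4\eta n\le\beta n$ within a family and at least $2(1-4\eta)m\ge\alpha n$ between families. Chernoff's bound allows $\zeta=e^{-\eta m/3}$, and any $q$ rows are zero with probability at least $e^{-\kappa q}$. So Lemma 5.2 applies whenever
$$q\le\kappa^{-1}\min\{\eta m/6,\ (\log M)/2\}.$$

For the second bound, choose $\alpha/2<\rho<\min\{\beta,1/2\}$ and use two regions, numbered 0 and 1. Under $P_c$, all matrices in region $c$ are zero. In the other region, each row is independently zero with probability $e^{-\kappa/a}$ and all ones otherwise. Each matrix there is zero with probability $\eta$.

Let $\mathcal F_c$ contain the graphs in which region $c$ is zero and all but at most $2\eta B$ matrices of the other region have an all-ones row. Distances within a family are at most $\rho n\le\beta n$. Between the families, most sinks of both regions differ, so distances are at least $2(1-2\eta)(\rho-2\eta)n\ge\alpha n$.

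We may take $\zeta=e^{-\eta B/3}\le1/4$, and any $q$ rows are zero with probability at least $e^{-\kappa q/a}$. So Lemma 5.2 applies whenever
$$q\le\frac a\kappa\min\Big\{\frac{\eta B}6,\ \frac{\log M}2\Big\}=\Theta(\min\{n,\Delta\log M\}).\qquad∎$$

**Proof of Remark 5.5.** Use one region with $\alpha<\rho<1$, and give every entity zero matrices. With probability $1/2$, pick a uniform index in $[a]$ and set that row to all ones in every block of the last entity. This entity then forms its own cluster. A deterministic algorithm with load $q$ notices the change with probability at most $q/a$. Its success probability is at most $1/2+q/(2a)$, so success probability $2/3$ requires $q\ge a/3$. ∎

### C.2 The Middle Regime

**Lemma C.1.** *Let $0<\eta\le1/2$, and let $L\ge1$ be an integer. There are distributions $\pi_0,\pi_1$ on $[0,L^2]$ such that:*

1. *$\pi_0(\{0\})\ge1-7\eta$ and $\pi_1([\eta,L^2])=1$;*
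2. *for $0\le\theta\le1/(20L)$, the mixtures of $\mathrm{Poi}(\theta y)$ over $y\sim\pi_0$ and over $y\sim\pi_1$ are within total variation distance $e^{-L}$.*

**Proof.** Lagrange interpolation at $\{\eta,1,4,\dots,L^2\}$ gives $f(0)=\sum_y\ell_yf(y)$ for all polynomials $f$ of degree at most $L$. Here $\ell_\eta=\prod_{j\le L}j^2/(j^2-\eta)>0$, and
$$|\ell_{j^2}|=\frac\eta{j^2-\eta}\prod_{\substack{1\le i\le L\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac\eta{j^2-\eta}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac{4\eta}{j^2}.$$
So the negative weights have total magnitude at most $7\eta$. Normalize the measures
$$\delta_0+\sum_{\ell_y<0}|\ell_y|\delta_y\qquad\text{and}\qquad\sum_{\ell_y>0}\ell_y\delta_y$$
to obtain $\pi_0$ and $\pi_1$. These measures have equal moments of orders $0,\dots,L$, and hence so do $\pi_0$ and $\pi_1$. Property 1 holds because $\pi_0(\{0\})\ge1/(1+7\eta)$.

For property 2, put $z=\theta y\in[0,L/20]$ and expand
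$$\frac{e^{-z}z^k}{k!}=\sum_{l\ge0}\frac{(-1)^lz^{k+l}}{k!\,l!}.$$
Terms with $k+l\le L$ have equal expectations under $\pi_0$ and $\pi_1$. Grouping the others by $m=k+l$ bounds the distance by
$$\sum_{m>L}\frac{2^m(L/20)^m}{m!}\le\sum_{m>L}\Big(\frac e{10}\Big)^m\le e^{-L}.\qquad∎$$

**Proof of Theorem 5.4.** If $\log M>\sqrt\Delta$, then $\Delta/\log M\le\min\{n,\log M\}$ and Theorem 5.3 applies. So assume $\log M\le\sqrt\Delta$. Choose $\alpha/3<\rho<\min\{\beta,1/3\}$, and set
$$L=\lceil3\log M\rceil,\qquad q=\Big\lfloor\frac{\eta a}{20\kappa L}\Big\rfloor=\Theta(\Delta/\log M).$$

*Quiet and noisy matrices.* Generate the $h$ columns of an $a\times h$ matrix independently. For each column, draw $y\sim\pi_c$, and then draw $a$ independent Poisson variables of mean $\kappa y/(\eta a)$. An entry is 1 iff its variable is positive. Call the matrix *quiet* if $c=0$ and *noisy* if $c=1$.

A quiet column is nonzero with probability at most $7\eta$. A noisy column is zero with probability at most $e^{-\kappa}=\eta$.

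*Two populations.* Split the entities into three fixed groups $E_1,E_2,E_3$, each of size at least $\lfloor M/3\rfloor\geq\mu M$, and use three regions. For each region, each entity independently draws one matrix of the type shown below and uses it in all $B$ blocks. "Empty" means that the nodes of the region are isolated.

| Group | Population I (regions 1, 2, 3) | Population II (regions 1, 2, 3) |
|---|---|---|
| $E_1$ | empty, quiet, quiet | empty, quiet, noisy |
| $E_2$ | noisy, quiet, quiet | quiet, noisy, quiet |
| $E_3$ | quiet, empty, noisy | quiet, empty, quiet |

Each entity has the same layout in both populations.

*The clusterings differ.* By Hoeffding's inequality, except with probability $3Me^{-2\eta^2h}=o(1)$, every quiet matrix has at most $8\eta h$ nonzero columns and every noisy matrix has at most $2\eta h$ zero columns. On this event, one region contributes the following to the distance between two entities:

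- at most $\rho n$ in all cases;
- zero if both are empty;
- at most $17\eta n$ if both are quiet, counting all sources and all sinks with a nonzero column;
- at least $(1-10\eta)(\rho-2\eta)n\ge\alpha n/3$ if their types differ.

In Population I, take the partition $\{E_1\cup E_2,\ E_3\}$. In Population II, take $\{E_1,\ E_2\cup E_3\}$. Two entities in different parts have different types in all three regions, so their distance is at least $\alpha n$. For two entities in the same part, two of the regions are quiet for both or empty for both. Their distance is at most $(\rho+34\eta)n\le\beta n$. So with probability $1-o(1)$ each population is a valid instance with the stated clusters.

*The transcripts are close.* The rows of each matrix are exchangeable, and different matrices are independent. We may therefore answer the $t$-th distinct row requested from a matrix with its $t$-th row, without changing the law of the transcript. An algorithm with load $q$ then depends only on the first $q$ rows of each matrix.

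In one column, the first $q$ Poisson variables have sum $\mathrm{Poi}(\theta y)$, where $\theta=q\kappa/(\eta a)\le1/(20L)$. Given this sum, they are multinomial with a law that does not depend on $y$. By Lemma C.1, the first $q$ entries of a quiet column and of a noisy column are within total variation distance $e^{-L}\le M^{-3}$.

There are at most $3Mh\le3M^2$ independent columns. So the outputs under the two populations are within total variation distance $3/M$. A correct algorithm would output two different partitions under the two populations, each with probability at least $2/3-o(1)$. This is a contradiction. ∎
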